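# Masking Is the Slowest Regular Noise: Instance-Wise Guarantees and Exponential Separations

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of steps needed by masking diffusion is bounded in terms of the effective total correlation $\mathcal D$ of the target. We determine what this quantity measures, and use the answer to compare noising processes on every target. First, $\mathcal D$ is within a factor of eight of the smallest value of $\mathrm I(X;W)+\mathcal C(X\mid W)$ over latent variables $W$, where $\mathcal C$ denotes total correlation. Second, on the standard data-independent grids, the ELBO gap of masking diffusion is proportional to $\mathcal D$, and those of uniform and Gaussian diffusion are at most a universal constant times as large. Third, uniform diffusion can lower the cost from $\mathcal D$ to about $\mathcal D^2/d$ in dimension $d$, and no further. Finally, Gaussian diffusion faces no such limit. It samples some targets in $O(\log d)$ steps, while every algorithm making polynomially many queries to polynomially accurate masking and uniform denoisers needs $\Omega(\sqrt{d/\log d})$ parallel rounds.

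## 1 Introduction

A diffusion model generates $d$ tokens by undoing a corruption process, and it can update many tokens after each network evaluation. Three corruptions are in common use: masking, uniform resampling (Austin et al., 2021; Lou et al., 2024), and Gaussian noise added to token embeddings (Dieleman et al., 2022).

Dmitriev, Huang and Wei (2026a) proved that masking diffusion reaches KL error $\varepsilon$ in $\widetilde O(\mathcal D/\varepsilon)$ steps without knowledge of the target. Their *effective total correlation* $\mathcal D$ is at most the total correlation $\mathcal C$ and at most the dual total correlation $\mathcal B$. It can be bounded while both of these grow linearly in $d$. They asked when sublinear convergence occurs and which noise suits which targets. This paper addresses both points:

> *For which targets is diffusion sampling fast, and how does the answer depend on the noise?*

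### 1.1 Adaptivity and the choice of noise

For masking, guarantees in terms of $\mathcal B$ and $\mathcal C$ appear in Chen, Cong and Li (2025) and Zhao and Cai (2026). Wainwright (2026a) refines them and relates his complexity measure to $\mathcal D$. Bounds in terms of $\mathcal B$ or $\mathcal C$ have since been obtained for other noises (Table 1). They leave open whether masking can be much faster, because $\mathcal D$ can be much smaller than either quantity.

In the other direction, Wainwright (2026b) showed that changing the reference distribution of the noise can change the cost by a polynomial factor. Chen and Wang (2026) found targets for which uniform and Gaussian diffusion use $\widetilde\Theta(\sqrt d)$ queries, whereas masking with an approximate oracle needs $\widetilde\Omega(d)$. That separation is quadratic, and it counts queries rather than parallel rounds.

| Paper | Noising process | Steps |
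|---|---|---|
| Dmitriev et al. (2026a) | masking | $\mathcal D/\varepsilon$ |
| Dmitriev et al. (2026a) | uniform, with $\tau$-leaping | $d/\varepsilon$ |
| Dmitriev et al. (2026b) | uniform, remasking | $\mathcal B/\varepsilon$ |
| Wainwright (2026b) | any product reference | $\min(\mathcal B,\mathcal C)/\varepsilon$ |
| Chen and Wang (2026) | uniform, Gaussian | $\mathcal B/\varepsilon$ |
| **Corollary 1** | masking, uniform, any reference, Gaussian | $\mathcal D/\varepsilon$ |

*Table 1. Guarantees in terms of the dependence of the target, without logarithmic factors.*

### 1.2 Our contributions

- **A structure theorem.** A target has small $\mathcal D$ exactly when a latent variable carrying little information makes its coordinates nearly independent (Theorem 1).
- **A comparison on every target.** The cost of masking is of order $\mathcal D$, and no regular noise costs more (Theorem 2). For uniform noise we prove a reverse inequality that is sharp up to logarithms (Theorems 3 and 4).
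- **Exponential separations.** The default uniform and Gaussian samplers can be exponentially faster than every unmasking order, including orders designed for the target (Theorem 4). They can also be exponentially faster than every parallel algorithm that makes polynomially many queries to an accurate masking denoiser (Theorem 5).

### 1.3 Notation

Throughout, $X\sim q$ takes values in $[S]^d$ with $d,S\ge2$. We write $X^A$ for a subvector and $X^{-i}$ for $X$ without coordinate $i$. Entropy is $\mathcal H$, mutual information is $\mathrm I$, and logarithms are natural. The conditional total correlation is
$$\mathcal C(Z\mid V)=\mathbb E\,\mathsf{KL}\Big(\mathrm{Law}(Z\mid V)\,\Big\|\,\bigotimes_i\mathrm{Law}(Z^i\mid V)\Big).$$
The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $q$, $d$ or $S$.

## 2 Preliminaries

### 2.1 Tokenwise noising processes

We index noise by $s\in\mathbb R$, with larger $s$ meaning less noise. Each coordinate is corrupted independently by a Markov process, so that $X\to Y_u\to Y_v$ is a Markov chain for $v<u$. Let $K_s$ be the channel from $X^i$ to $Y_s^i$. Put $\alpha_s=1/(1+e^{-s})$ and $\lambda_s=\log(1+e^s)$.

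- **Reset noise** has $K_s(x)=\alpha_s\delta_x+(1-\alpha_s)\pi$, for a reference law $\pi$ on a finite superset of $[S]$. *Masking* is the case $\pi=\delta_{\mathrm{MASK}}$, and *uniform noise* is the case $\pi=\mathrm{Unif}[S]$.
- **Gaussian noise** has $Y_s^i=\lambda_se_{X^i}+B^i_{\lambda_s}$, where $e_x\in\mathbb R^S$ is the one-hot vector and $B^i$ is a standard Brownian motion.

For reset noise the usual time is $t=-\log\alpha_s$, and $|dt/ds|\asymp\min(1,t)$. Equal steps in $s$ therefore give the exponential-then-constant schedule of Dmitriev et al. (2026a), up to constants.

For laws $\mu\ll\nu$ on $[S]$, let $F_{\mu,\nu}(s)=\mathsf{KL}(\mu K_s\|\nu K_s)$. This function is nondecreasing.

**Definition 1.** A noise is *$c$-regular* if every $F=F_{\mu,\nu}$ is continuously differentiable, tends to zero at $-\infty$, and satisfies
$$F'(u)\le e^{c|u-v|}F'(v)\qquad\text{for all }u,v.\tag{1}$$

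**Lemma 1.** *Gaussian noise is 10-regular. Every reset noise is 2-regular, and satisfies $F'\le2F$ and*
$$F'(u)\le e^{u-v}\,\frac{\alpha_u}{\alpha_v}\,F'(v)\qquad(v\le u).\tag{2}$$

### 2.2 Score estimation and the sampler

Let $\xi_s^i=\mathrm{Law}(X^i\mid Y_s^{-i})$ be the leave-one-out denoiser. We assume access to estimates $\widehat\xi_s^i$ that are functions of $Y_s^{-i}$ and satisfy $\xi_s^i\ll\widehat\xi_s^i$.

**Algorithm 1** (on a grid $s_0<\dots<s_N$).

1. Draw $Y_{s_0}$ by noising a uniformly random string.
2. For $k=0,\dots,N-1$, and independently over $i$, draw $Y^i_{s_{k+1}}$ given $Y^i_{s_k}$ from the one-token model with prior $\widehat\xi^i_{s_k}$.
3. Independently over $i$, draw the output token given $Y^i_{s_N}$ from the one-token model with uniform prior.

For masking and uniform noise, step 2 is the update of Dmitriev et al. (2026b). The estimation error is
$$\varepsilon_{\rm score}=\sum_{k<N}(s_{k+1}-s_k)\sum_i\mathbb E\,F'_{\xi^i_{s_k},\widehat\xi^i_{s_k}}(s_k).$$
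The inner sum is the usual training loss in the clock $s$: score entropy for reset noise, and squared denoising error for Gaussian noise.

Let $\mathrm{Gap}$ be the KL divergence from the true law of $(Y_{s_0},\dots,Y_{s_N},X)$ to the law generated by the sampler. It equals the expected negative ELBO minus $\mathcal H(X)$. By data processing, $\mathsf{KL}(q\|p_{\rm output})\le\mathrm{Gap}$.

### 2.3 The cost of a noise

Define the *cost* of a noise on the target $q$ by
$$\mathcal K(q)=\int_{\mathbb R}\mathcal C(Y_{s+1}\mid Y_s)\,ds.$$
We write $\mathcal K_{\rm mask}$, $\mathcal K_{\rm unif}$ and $\mathcal K_{\rm Gauss}$ for the three standard noises.

**Proposition 1.** *Consider a reset or Gaussian noise, and let $\kappa,\varepsilon\in(0,1]$.*

*(a) Let $T=4\log(4dS/\varepsilon)$. If $s_0\le-T$, $s_N\ge T$ and all steps are at most $\kappa$, then $\mathrm{Gap}\lesssim\varepsilon_{\rm score}+\varepsilon+\kappa\mathcal K(q)$.*

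*(b) If $s_k=s_0+k\kappa$, with $s_0$ uniform on an interval of length $\kappa$, then $\mathbb E\,\mathrm{Gap}\gtrsim\kappa\mathcal K(q)$ for every $N$ and every estimator.*

Thus $\mathcal K$ determines the discretization error on each target. This proposition is a preliminary that follows earlier work. The underlying error representation is due to Dmitriev et al. (2026b) and Wainwright (2026b), whose aggregate interaction growth complexity plays the role of $\mathcal K$. Inequalities in the spirit of (1) are used by Wainwright (2026b) and Chen and Wang (2026). Appendix A proves the forms we need.

## 3 Main results

### 3.1 A characterization of the effective total correlation

Let $x_t$ be $X$ with each coordinate masked independently with probability $1-e^{-t}$. The effective total correlation is
$$\mathcal D(q)=\int_0^\infty\min(1,t)\sum_{i\ne j}\mathrm I\big(x_t^i;x_t^j\mid x_t^{-(i,j)}\big)\,dt.$$
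We compare it with
$$\mathcal W(q)=\inf_W\big\{\mathrm I(X;W)+\mathcal C(X\mid W)\big\},$$
where $W$ ranges over finite random variables jointly distributed with $X$. This is a penalized form of the relaxed Wyner common information (Gastpar and Sula, 2019). Its definition involves no noising process.

**Theorem 1.** *Every target satisfies $\mathcal D(q)\le\mathcal W(q)\le8\,\mathcal D(q)$.*

The closest earlier result is that of Austin (2020): a measure with $\mathcal B=o(d)$ is a low-information mixture of measures that are close to products in transportation distance. Theorem 1 starts from the smaller quantity $\mathcal D$, gives closeness in KL divergence, and has a matching converse.

In the latent parity model of Dmitriev et al. (2026a), taking $W$ to be the shared bit gives $\mathcal D\le2\log2$. Theorem 1 says that such a latent variable is the only way for $\mathcal D$ to be small.

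*Proof sketch.* The quantity $\mathcal D$ is comparable to the mutual information across a random bipartition, a measure that goes back to Tononi, Sporns and Edelman (1994). We redraw each half given the other, simultaneously, and let $W$ be the pair of redrawn halves. It predicts each token as well as the opposite half does, yet carries at most twice the information that crosses the cut. See Appendix B.1.

### 3.2 A sharp comparison with masking

**Theorem 2.** *Every target satisfies $\mathcal K_{\rm mask}(q)\asymp\mathcal D(q)$. Every $c$-regular noise satisfies $\mathcal K(q)\le8e^c\,\mathcal D(q)$. In particular,*
$$\mathcal K_{\rm unif}(q)+\mathcal K_{\rm Gauss}(q)\lesssim\mathcal K_{\rm mask}(q).$$

With Proposition 1(b), the first statement shows that the masking bound of Dmitriev et al. (2026a) has the right order for the ELBO gap of every target. The second transfers that bound to the other noises, with no dependence on the vocabulary size.

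**Corollary 1.** *For any reset or Gaussian noise, Algorithm 1 with $N\ge2T$ equal steps on $[-T,T]$ satisfies*
$$\mathsf{KL}(q\|p_{\rm output})\lesssim\varepsilon_{\rm score}+\varepsilon+\frac{\mathcal D(q)\log(dS/\varepsilon)}{N}.$$

Reset noises can improve on masking only to a limited extent.

**Theorem 3.** *For every reset noise, every target and every $\tau\in(0,1/2]$,*
$$\mathcal D(q)\lesssim\frac{\mathcal K(q)}{\tau}+d\tau\log\frac{eS}{\tau}.\tag{3}$$
*Consequently,*
$$\frac{\mathcal D(q)^2}{d\log(dS)}\;\lesssim\;1+\mathcal K(q)\;\lesssim\;1+\mathcal D(q).\tag{4}$$

Together, Theorems 1–3 identify the targets of sublinear cost.

**Corollary 2.** *For a sequence of targets with $S$ fixed, the statements $\mathcal K_{\rm mask}=o(d)$, $\mathcal K_{\rm unif}=o(d)$ and $\mathcal W=o(d)$ are equivalent. For $S\le d^{O(1)}$, the same holds with the bound $d^{1-\Omega(1)}$ in place of $o(d)$.*

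*Proof sketch of Theorems 2 and 3.* Given $W$, the error splits into dependence that remains after conditioning on $W$ and information gained about $W$. These parts integrate to at most $\mathcal C(X\mid W)$ and $e^c\,\mathrm I(X;W)$. For (3), erasing half of the coordinates loses no more information than halving $\alpha_s$. This bounds the cut information of the noisy data in terms of $\mathcal K$. See Appendices B.2 and B.3.

### 3.3 Exponential separations

An *unmasking policy* starts from the fully masked string. At each step it selects any set of masked positions and fills them permanently, with independent draws from their exact conditional marginals. The selection may depend on $q$, on the revealed tokens and on private randomness.

**Theorem 4.** *For every $\delta\in(0,1]$ there is a target with $S=2d$ such that*
$$\mathcal D\gtrsim\delta d,\qquad\mathcal K_{\rm unif}\lesssim\delta^2d\log(e/\delta).$$
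*On this target, every unmasking policy with $N\le d/5$ steps has*
$$\mathsf{TV}(q,p_{\rm output})\ge1-e^{-\delta d/(225N)}-e^{-d/18}.$$

Hence the first inequality in (4) is sharp up to logarithms. At $\delta=d^{-1/2}$, uniform diffusion reaches any constant accuracy in $O(\log^2d)$ steps, while every unmasking policy needs $\Omega(\sqrt d)$.

The next result also covers remasking, speculative decoding and every other use of the denoiser. A *query* $(s,y)$ returns $\widehat\xi_s^i(y^{-i})$ for all $i$. An oracle has *accuracy* $\epsilon$ if
$$\sum_i\mathbb E\,\mathsf{KL}(\xi_s^i\|\widehat\xi_s^i)\le\epsilon\qquad\text{for every }s.$$
For reset noise this implies $\varepsilon_{\rm score}\le2(s_N-s_0)\epsilon$, by Lemma 1. Algorithms may be randomized and computationally unbounded. The queries in a round may depend on all answers from earlier rounds.

**Theorem 5.** *For every $b\ge1$ there is $c_b>0$ such that the following hold for all large $d$.*

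*(a) There is a family of targets with $S\le d^{O_b(1)}$ and $\mathcal K_{\rm Gauss}\lesssim1/d$, each equipped with masking and uniform oracles of accuracy $d^{-b}$. Every algorithm making at most $d^b$ queries to these oracles in at most $c_b\sqrt{d/\log d}$ rounds has total variation error at least $0.99$ on some member.*

*(b) There is a family of targets with $S\le d$ and $\mathcal K_{\rm unif}\lesssim\log d$, each equipped with a masking oracle of accuracy $d^{-b}$. The same conclusion holds for $c_b\,d^{1/6}/\sqrt{\log d}$ rounds.*

In part (a), Gaussian diffusion with unit steps reaches KL error $O(\varepsilon_{\rm score}+1/d)$ after $O(\log d)$ evaluations. For comparison, exact conditional marginals allow any target to be sampled in $\widetilde O(\sqrt d)$ rounds (Anari et al., 2025).

Hiding random codes behind an approximate oracle follows Xun and Price (2026) and Chen and Wang (2026). Revealing a layered instance round by round follows Anari, Gao and Rubinstein (2024), who proved an $\widetilde\Omega(d^{1/3})$ round bound for exact marginals. Kou and Wang (2026) prove round lower bounds for Gaussian scores. What Theorem 5 adds is that the hard targets are easy under a different noise.

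*Proof sketch of Theorems 4 and 5.* Frequent tokens encode independent bits, and rare tokens carry functions of those bits. Uniform and Gaussian noise reveal the frequent tokens first, so the dependence causes little error. Masking reveals both kinds together. For Theorem 5, the rare tokens encode a path in a random tree, and each round can uncover only two more levels of that tree. See Appendix C.

## 4 Discussion

On equally spaced grids, masking exploits exactly the latent structure measured by $\mathcal W$. Every regular noise exploits that structure too, and some noises also exploit differences in token frequency.

These conclusions have limits. The comparisons in Theorems 2 and 3 concern the ELBO gap on such grids, and schedules tuned to a target may rank the noises differently. Theorems 4 and 5 concern the output law, but Theorem 5 uses approximate oracles, and part (a) uses a vocabulary of large polynomial size. It would be interesting to find the largest separation over a fixed vocabulary, and an analogue of Theorem 1 for $\mathcal K_{\rm Gauss}$.

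## A Technical preparations

### A.1 Proof of Lemma 1

**Reset noise.** Apply the identity
$$P\log\frac PR-P+R=\int_0^1\frac{(1-\theta)(P-R)^2}{R+\theta(P-R)}\,d\theta$$
to each token $x$ with $\nu_x>0$. The other tokens contribute zero. This writes $F$ as a nonnegative mixture, with weights independent of $s$, of the functions
$$\frac{\alpha^2}{\alpha z+(1-\alpha)\pi_x}=\frac{\alpha\beta}{z},\qquad z=\nu_x+\theta(\mu_x-\nu_x)>0,\qquad\beta=\frac{e^sz}{e^sz+\pi_x}.$$
Since $\alpha'=\alpha(1-\alpha)$ and $\beta'=\beta(1-\beta)$,
$$(\alpha\beta)'=\alpha(1-\alpha)\beta+\alpha\beta(1-\beta)\le2\alpha\beta.$$
This justifies differentiating the mixture and gives $F'\le2F$.

The two summands, when nonzero, have logarithmic derivatives $2-2\alpha-\beta$ and $2-\alpha-2\beta$. Both lie in $[-1,2-\alpha]$. As $2-\alpha=1+(\log\alpha)'$, integration gives (1) and (2). By convexity, $F(s)\le\alpha_s\mathsf{KL}(\mu\|\nu)$, which vanishes at $-\infty$.

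**Gaussian noise.** Let $\mu_\lambda$ and $\nu_\lambda$ be the posteriors given $\lambda e_X+B_\lambda$ under the two priors. Put $\zeta_\lambda=\mu_\lambda-\nu_\lambda$ and $m(\lambda)=\mathbb E\|\zeta_\lambda\|_2^2$, with the expectation taken under the prior $\mu$. The endpoint of the observation path is a sufficient statistic, so Girsanov's theorem gives $F(s)=\frac12\int_0^{\lambda_s}m$.

Let $C(\mu)=\operatorname{diag}(\mu)-\mu\mu^\top$, and let $\bar B$ be the innovation Brownian motion. The filtering equations are
$$d\mu_\lambda=C(\mu_\lambda)\,d\bar B,\qquad d\nu_\lambda=C(\nu_\lambda)\,(d\bar B+\zeta_\lambda\,d\lambda).$$
We have $\|C(\mu)-C(\nu)\|_F\le3\|\mu-\nu\|_2$ and $0\preceq C\preceq I$. Itô's formula therefore gives
$$m'=\mathbb E\|C(\mu_\lambda)-C(\nu_\lambda)\|_F^2-2\,\mathbb E\,\zeta_\lambda^\top C(\nu_\lambda)\zeta_\lambda\in[-2m,9m].$$
Finally $F'(s)=\frac12\alpha_s\,m(\lambda_s)$, so $|F''|\le10F'$. ∎

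### A.2 An integral representation

Fix a $c$-regular noise. Suppose that $(V,V')$ is independent of the process $Y^i$ given $X^i$. Then
$$\mathrm I(Y_r^i;V'\mid V)=\mathbb E\,F_{\mathrm{Law}(X^i\mid V,V'),\,\mathrm{Law}(X^i\mid V)}(r)\le\log S.\tag{5}$$
By (1), $F'(r)\le e^cF(r+1)$, so we may differentiate under the expectation. Thus *the $r$-derivative of (5) is nonnegative and satisfies* (1), *and also* (2) *for reset noise*. In particular, $\partial_r\mathrm I(Y_r^i;V)$ cannot increase when $V$ is passed through a channel.

Let $Y_{-\infty}$ be constant. For $-\infty\le v\le v'<\infty$ define
$$J(r;v,v')=\partial_r\sum_i\big[\mathrm I(Y_r^i;Y_{v'}^{-i})-\mathrm I(Y_r^i;Y_v^{-i})\big].$$
The derivative acts only on the first argument. The function $J$ is nonnegative, is additive over adjacent intervals $[v,v']$, and satisfies (1) in $r$.

**Lemma 2.** *For $-\infty\le v<u<\infty$,*
$$\mathcal C(Y_u\mid Y_v)=\int_v^uJ(r;v,r)\,dr.$$

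*Proof.* Let $v\le r<r'$, and raise the coordinates from level $r$ to level $r'$ one at a time. Recall that $\mathcal C(Z\mid V)=\mathcal C(Z^{-i}\mid V)+\mathrm I(Z^i;Z^{-i}\mid V)$. If the other coordinates are currently $Z^{-i}$, raising coordinate $i$ adds
$$\mathrm I(Y^i_{r'};Z^{-i}\mid Y_v)-\mathrm I(Y^i_r;Z^{-i}\mid Y_v)=\int_r^{r'}\partial_\rho\,\mathrm I(Y^i_\rho;Z^{-i}\mid Y_v^{-i})\,d\rho.$$
Here we used that conditioning on $Y_v^i$ subtracts $\mathrm I(Y_v^i;Z^{-i}\mid Y_v^{-i})$ from both terms. Since $Y_{r'}^{-i}\to Z^{-i}\to Y_r^{-i}$ is a Markov chain,
$$\int_r^{r'}J(\rho;v,r)\,d\rho\le\mathcal C(Y_{r'}\mid Y_v)-\mathcal C(Y_r\mid Y_v)\le\int_r^{r'}J(\rho;v,r')\,d\rho.$$

Sum over a partition of a bounded interval $[v_0,u]$ with mesh $h$, where $v_0\ge v$. The two sums enclose $\int_{v_0}^uJ(r;v,r)\,dr$. They differ by at most $he^{c(u-v_0)}J(v_0;v_0,u)$, which tends to zero with $h$.

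If $v$ is finite, take $v_0=v$. Otherwise let $v_0\to-\infty$ and use $\mathcal C(Y_{v_0})\le\sum_i\mathrm I(Y^i_{v_0};X^i)\to0$. ∎

Put $M(h)=\int_{\mathbb R}J(r;r-h,r)\,dr$, which is nondecreasing in $h$. For an integer $n$ with $nh\le2$, additivity and (1) give
$$M(nh)=\sum_{l=0}^{n-1}\int J(r+lh;r-h,r)\,dr\asymp nM(h),$$
with constants depending only on $c$. In particular $M(2)\asymp M(1)$. Taking $n=\lceil1/h\rceil$ then shows that $M(h)\asymp hM(1)$ for $h\le1$.

By Lemma 2, $\int\mathcal C(Y_{s+h}\mid Y_s)\,ds=\int_0^hM$. Hence, for $h\le1$,
$$\mathcal K\le M(1),\qquad M(h)\asymp h\mathcal K,\qquad\int\mathcal C(Y_{s+h}\mid Y_s)\,ds\asymp h^2\mathcal K.\tag{6}$$

### A.3 Proof of Proposition 1

By the chain rule, $\mathrm{Gap}$ is the sum of an initial error, a final error and the terms
$$\mathcal C(Y_{s_{k+1}}\mid Y_{s_k})+\sum_i\mathbb E\int_{s_k}^{s_{k+1}}F'_{\xi^i_{s_k},\widehat\xi^i_{s_k}}(r)\,dr,\qquad k<N.$$

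**(a)** By Lemma 2, the first terms sum to at most $M(\kappa)\lesssim\kappa\mathcal K$. By (1), the second terms sum to at most $e^c\varepsilon_{\rm score}$. By convexity, the initial error is at most $d\alpha_{s_0}\log S$ for reset noise and $d\lambda_{s_0}$ for Gaussian noise.

For the final error, let $\bar P$ be the one-token posterior under the uniform prior. Since $\log(1+z)\le\sqrt z$,
$$\mathbb E\big[-\log\bar P(x\mid Y^i_s)\,\big|\,X^i=x\big]\le\sum_{x'\ne x}\int\sqrt{dK_s(x)\,dK_s(x')}.\tag{7}$$
Each integral is at most $\sqrt{1-\alpha_s^2}$ for reset noise, and equals $e^{-\lambda_s/4}$ for Gaussian noise. The final error is at most the sum of these log losses over the coordinates. The two endpoint errors therefore total at most $3dSe^{-T/4}\le\varepsilon$.

**(b)** The first and last draws are from product laws, so their errors are at least $\mathcal C(Y_{s_0})$ and $\mathcal C(X\mid Y_{s_N})$. By data processing, the latter is at least $\mathcal C(Y_u\mid Y_{s_N})$ for every $u>s_N$. Extending the grid to all $k\in\mathbb Z$, Lemma 2 gives
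$$\mathrm{Gap}\ge\sum_{k\in\mathbb Z}\mathcal C(Y_{s_{k+1}}\mid Y_{s_k}).$$
The mean of the right side is $\kappa^{-1}\int\mathcal C(Y_{s+\kappa}\mid Y_s)\,ds\asymp\kappa\mathcal K$, by (6). ∎

## B Proofs of results in Sections 3.1 and 3.2

### B.1 Proof of Theorem 1

**Step 1: random bipartitions.** Let $U_p$ contain each coordinate independently with probability $p$, and let $H(p)=\mathbb E\,\mathcal H(X^{U_p})$. Differentiating this polynomial gives
$$H'(p)=\sum_i\mathbb E\,\mathcal H(X^i\mid X^{U_p\setminus\{i\}}),\qquad\iota(p):=-H''(p)=\sum_{i\ne j}\mathbb E\,\mathrm I(X^i;X^j\mid X^{U_p\setminus\{i,j\}}).$$
At $p=e^{-t}$, the sum in the definition of $\mathcal D$ equals $p^2\iota(p)$.

Let $A=U_{1/2}$, let $B$ be its complement, and put $\mathcal M=\mathbb E_A\,\mathrm I(X^A;X^B)=2H(1/2)-H(1)$. Since $H(0)=0$,
$$\mathcal D=\int_0^1p\min\{1,\log(1/p)\}\,\iota(p)\,dp,\qquad\mathcal M=\int_0^1\min\{p,1-p\}\,\iota(p)\,dp.$$
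The ratio of the two weights lies in $[\log2,1]$. Therefore
$$(\log2)\,\mathcal M\le\mathcal D\le\mathcal M.\tag{8}$$

**Step 2: the lower bound on $\mathcal W$.** For every $W$ and every bipartition,
$$\mathrm I(X^A;X^B)\le\mathrm I(X^A;W)+\mathrm I(X^A;X^B\mid W)\le\mathrm I(X;W)+\mathcal C(X\mid W).$$
Thus $\mathcal D\le\mathcal M\le\mathcal W$.

**Step 3: constructing the latent variable.** Fix $A$. Given $X$, draw independently
$$W_1\sim\mathrm{Law}(X^B\mid X^A),\qquad W_2\sim\mathrm{Law}(X^A\mid X^B),$$
and set $W=(W_1,W_2)$. The pairs $(X^A,W_1)$ and $(W_2,X^B)$ both have law $q$. Conditional independence gives
$$\mathrm I(X;W)\le\mathrm I(X;W_1)+\mathrm I(X;W_2)=2\,\mathrm I(X^A;X^B).$$
For $i\in A$ we have $\mathcal H(X^i\mid W)\le\mathcal H(X^i\mid W_1)=\mathcal H(X^i\mid X^B)$, and symmetrically for $i\in B$. Hence
$$\begin{aligned}\mathrm I(X;W)+\mathcal C(X\mid W)&=\sum_i\mathcal H(X^i\mid W)-\mathcal H(X)+2\,\mathrm I(X;W)\\&\le\sum_{i\in A}\mathcal H(X^i\mid X^B)+\sum_{i\in B}\mathcal H(X^i\mid X^A)-\mathcal H(X)+4\,\mathrm I(X^A;X^B).\end{aligned}$$
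Averaging over $A$ yields $\mathcal W\le H'(1/2)-H(1)+4\mathcal M$. Finally,
$$H'(1/2)-H(1)=\int_{1/2}^1(1-p)\,\iota(p)\,dp-\int_0^{1/2}p\,\iota(p)\,dp\le\mathcal M.$$
So $\mathcal W\le5\mathcal M\le8\mathcal D$, by (8). ∎

### B.2 Proof of Theorem 2

**Masking.** Here $\sum_i\mathrm I(Y_r^i;Y_v^{-i})=\alpha_r\,[H'(0)-H'(\alpha_v)]$. Therefore
$$M(1)=\int_{\mathbb R}\alpha_r'\int_{\alpha_{r-1}}^{\alpha_r}\iota(p)\,dp\,dr.$$
After exchanging the integrals, the weight at $p=\alpha_v$ is $\alpha_{v+1}-\alpha_v\asymp p(1-p)$. By (6) and (8), $\mathcal K_{\rm mask}\asymp\mathcal D$.

**Regular noise.** Fix $W$, independent of the noise given $X$. Define
$$\Phi(r;v)=\partial_r\sum_i\mathrm I(Y_r^i;Y_v^{-i}\mid W),\qquad\Psi(r;v)=\partial_r\sum_i\mathrm I(Y_r^i;W\mid Y_v^{-i}).$$
By (5), both are nonnegative and satisfy (1) in $r$. Expanding $\mathrm I(Y_r^i;W,Y_v^{-i})$ in two ways gives
$$J(r;-\infty,v)+\Psi(r;v)=\Phi(r;v)+\partial_r\sum_i\mathrm I(Y_r^i;W).\tag{9}$$
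Subtracting the case $v=r-1$ from the case $v=r$, we obtain
$$J(r;r-1,r)\le\Phi(r;r)+\Psi(r;r-1)\le\Phi(r;r)+e^c\,\Psi(r-1;r-1).\tag{10}$$

Lemma 2, applied conditionally on $W$, gives
$$\int_{-\infty}^u\Phi(r;r)\,dr=\mathcal C(Y_u\mid W)\le\mathcal C(X\mid W).$$
Combining this with (9) and Lemma 2 gives
$$\int_{-\infty}^u\Psi(r;r)\,dr=\mathcal C(Y_u\mid W)+\sum_i\mathrm I(Y_u^i;W)-\mathcal C(Y_u)=\mathrm I(Y_u;W)\le\mathrm I(X;W).$$
Integrating (10) yields $\mathcal K\le M(1)\le\mathcal C(X\mid W)+e^c\,\mathrm I(X;W)$. Theorem 1 completes the proof. Corollary 1 then follows from Proposition 1(a) with $\kappa=2T/N$. ∎

### B.3 Proof of Theorem 3

Choose $u\ge0$ with $1-\alpha_u=\tau$, so that $e^u\le1/\tau$. Take a uniformly random bipartition $(A,B)$. Let $A_i$ be the set of other coordinates in the same part as $i$. It is a uniformly random subset of $[d]\setminus\{i\}$.

Start from $Y_r^{A_i}$ and fill the missing coordinates with independent draws from $\pi$. Jointly with $X$, the result has the law of $Y_{r'}^{-i}$, where $\alpha_{r'}=\alpha_r/2$. The monotonicity noted after (5) gives
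$$\mathbb E_A\,\partial_\rho\mathrm I(Y_\rho^i;Y_r^{A_i})\ge\partial_\rho\mathrm I(Y_\rho^i;Y_{r'}^{-i}).$$
Now apply Lemma 2 to each term of $\mathrm I(Y_u^A;Y_u^B)=\mathcal C(Y_u)-\mathcal C(Y_u^A)-\mathcal C(Y_u^B)$. This gives
$$\mathbb E_A\,\mathrm I(Y_u^A;Y_u^B)\le\int_{-\infty}^uJ(r;r',r)\,dr.\tag{11}$$

Write $r_+=\max(r,0)$. Then $r-r'=\log(2+e^r)\le r_++2$. For integers $0\le l\le r_++2$ we have $\alpha_r/\alpha_{r-l}\le9$. Additivity and (2) imply
$$J(r;r',r)\le9\sum_{0\le l\le r_++2}e^l\,J(r-l;r-l-1,r-l).$$
Hence the right side of (11) is $O(e^uM(1))=O(\mathcal K/\tau)$.

Finally,
$$\mathrm I(X^A;X^B)\le\mathrm I(Y_u^A;Y_u^B)+\sum_i\mathcal H(X^i\mid Y_u^i),$$
and Fano's inequality bounds each entropy by $\tau\log(eS/\tau)$. With (8), this proves (3).

For the first inequality in (4), take $\tau^2=(1+\mathcal K)/(d\log(dS))$ if this is at most $1/4$. Otherwise use $\mathcal D\le d\log S$. The second inequality is Theorem 2. ∎

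## C Proofs of results in Section 3.3

### C.1 Two-layer targets

The vocabulary contains two tokens $\mathsf 0$ and $\mathsf 1$, a set $\Lambda$ of $2Z$ *labels*, and possibly some unused tokens. For each position $j$ and each $a\in\{0,1\}^d$, fix a set $T_j(a)\subset\Lambda$ of size $Z$ that does not depend on $a_j$.

Draw $a$ uniformly. Given $a$, draw the tokens independently:

- If $a_j=1$, then $X^j=\mathsf 1$.
- If $a_j=0$, then $X^j=\mathsf 0$ with probability $1-\delta$, and otherwise $X^j$ is uniform on $T_j(a)$.

The target has *sensitivity* $w$ if, for every $j$,
$$\sum_k\max_a|T_j(a)\setminus T_j(a\oplus e_k)|\le wZ.$$

**Lemma 3.** *(a) If there are no unused tokens, then $\mathcal K_{\rm unif}\lesssim dw\delta^2\log(e/\delta)$.*

*(b) If $\delta=1$ and $Z\ge d^{26}$, then $\mathcal K_{\rm Gauss}\lesssim1/d$.*

*Proof.* Put $u=v+1$.

**(a)** Let $P$ be the law of $(a,Y_u,Y_v)$. For fixed $a'\in\{0,1\}^d$, let $Q_{a'}$ be the law obtained by using $T_j(a')$ in place of $T_j(a)$. Under $Q_{a'}$ the coordinates are independent.

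Put $\widehat a_k=\mathbb 1\{Y_v^k=\mathsf 1\}$. The law of $\widehat a$ is the same under $P$ and under every $Q_{a'}$. Hence $Q(\omega)=Q_{\widehat a(\omega)}(\omega)$ defines a probability law. Under $Q$, the conditional law of $Y_u$ given $Y_v$ is a product. Therefore
$$\mathcal C(Y_u\mid Y_v)\le\mathsf{KL}(P\|Q)=\sum_j\mathbb E\log\frac{P(Y_u^j\mid a)}{Q_{\widehat a}(Y_u^j\mid a)}.$$
Given $a$, the set $T_j(\widehat a)$ is independent of $Y_u^j$. Conditionally on both, the $j$th term vanishes if $a_j=1$, and otherwise equals
$$|T_j(a)\setminus T_j(\widehat a)|\;\frac{\alpha_u\delta}{Z}\log\Big(1+\frac{e^u\delta S}{Z}\Big).$$
Each bit of $\widehat a$ is wrong with probability at most $1-\alpha_v$, and $S\le4Z$. It follows that
$$\mathcal C(Y_u\mid Y_v)\le dw\delta\,\alpha_u(1-\alpha_v)\log(1+4\delta e^u)\lesssim dw\delta\,e^{-|v|}\log(1+4\delta e^{v+1}).$$
Integrate over $v$, splitting at $0$ and $\log(1/\delta)$.

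**(b)** Compare with the product model in which $Y_u^j\sim N(0,\lambda_uI)$ whenever $a_j=0$. Given $a$, the $\chi^2$ divergence at such a position is $(e^{\lambda_u}-1)/Z=e^u/Z$. By Lemma 2,
$$\mathcal C(Y_u\mid Y_v)\le\mathcal C(Y_u)\le de^u/Z.$$
On the other hand, the coordinates of $Y_u$ are independent given $(a,Y_v)$, so
$$\mathcal C(Y_u\mid Y_v)\le\sum_j\mathrm I(Y_u^j;a\mid Y_v)\le d\sum_k\mathcal H(a_k\mid Y_v^k)\le d^2e^{-v/8}.$$
The last step applies the argument of (7) to the $\mathsf 1$-entry of $Y_v^k$, which has law $N(\lambda_va_k,\lambda_v)$. Integrate the first bound over $v\le24\log d$ and the second over the rest of the line. ∎

### C.2 Proof of Theorem 4

Take $\Lambda=[d-1]\times\{0,1\}$ and $T_j(a)=\{(z,a_{j+z}):z\in[d-1]\}$, with indices modulo $d$. Thus a label *cites* another position and states its bit. The sensitivity is one, so Lemma 3(a) gives the bound on $\mathcal K_{\rm unif}$.

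Call a masked position *free* if no revealed label cites it. Given revealed tokens of positive probability, the bits at free positions are independent and uniform.

**The bound on $\mathcal D$.** Reveal $U_p\setminus\{i,j\}$. By a union bound, $i$ and $j$ are both free with probability at least $1-p$. On that event, $X^i$ cites $j$ with probability $\delta/(2(d-1))$, and then reveals the uniform bit $a_j$, which is a function of $X^j$. Hence $\iota(p)\ge(1-p)\,\delta d\,(\log2)/2$, and $\mathcal D\gtrsim\delta d$.

**Unmasking policies.** Call a partial string *valid* if it has positive probability under $q$. Suppose that step $t$ starts from a valid string and fills $n_t$ free positions. Split these into nearly equal sets $B_1$ and $B_2$, and condition on the new tokens in $B_2$.

Each token in $B_1$ independently cites a position of $B_2$ with the wrong bit, with probability $\delta|B_2|/(4(d-1))$. Since $|B_1||B_2|\ge(n_t^2-1)/4$, the string stays valid with probability at most $\exp(-\delta(n_t^2-1)/(16d))$. Iterating over the steps gives
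$$\mathbb E\Big[\mathbb 1\{\text{output valid}\}\exp\Big(\frac{\delta}{16d}\sum_{t\le N}(n_t^2-1)\Big)\Big]\le1.$$

Let $G$ be the set of valid complete strings with at most $2d/3$ labels. Hoeffding's inequality gives $q(G)\ge1-e^{-d/18}$. If the output lies in $G$, then at least $d/3$ positions are never cited, so $\sum_tn_t\ge d/3$. For $N\le d/5$, Cauchy–Schwarz gives
$$\sum_t(n_t^2-1)\ge\frac{d^2}{9N}-N\ge\frac{16d^2}{225N}.$$
Thus $p_{\rm output}(G)\le e^{-\delta d/(225N)}$. ∎

### C.3 Proof of Theorem 5

Take $w=d$ in part (a) and $w=\lfloor d^{1/3}\rfloor$ in part (b). Put $\delta=w/d$ and $\Gamma=C_b\log d$, where $C_b$ is a large constant. Let $L$ be the largest integer such that
$$(L+1)\Delta\le w/40,\qquad\text{where }\Delta=2L\Gamma.$$
Then $L\asymp\sqrt{w/\Gamma}$.

**Step 1: a random tree.** For $1\le l\le L$, put $\rho_l=1-1/(2L-l+1)$. Then $1/(2L)\le\log(1/\rho_l)\le1/L$. Let $B_l$ be the smallest power of two that is at least $\rho_l^{-l\Delta}$.

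Build a tree of depth $L$ in which each node at depth $l-1$ has $B_l$ children. Each node $v$ carries sets $\Sigma_j(v)\subseteq[2L]$ for $j\in[d]$. At the root all of them equal $[2L]$. A child deletes one uniformly random element from each set of its parent, independently over positions and children. The sets at a leaf have size $L$.

The binary logarithm of the number of leaves is at most $L+(L+1)\Delta/(2\log2)\le w/20$. By the Gilbert–Varshamov bound, there is a binary linear code of that dimension, with length $w$ and minimum distance greater than $w/4$. Apply its generator matrix to the first $w$ bits of $a$ to obtain a leaf $h(a)$. By the distance property, $h(a)$ is uniform, and it is independent of any collection of bits that includes at most $w/4$ of the first $w$.

Define a two-layer target by
$$\Lambda=[2L]\times[Z/L],\qquad T_j(a)=\Sigma_j(h(a))\times[Z/L],$$
where $h$ is evaluated with $a_j$ set to zero. Take $Z=Ld^{26}$ in part (a) and $Z=L$ in part (b). The sensitivity is at most $w$, so Lemma 3 gives the stated costs for every tree. Let $S_0=2Z+2$ be the number of tokens in use.

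Given a partial string with $n$ labels, call a node $v$ *consistent* if the label at each position $j$ has its first component in $\Sigma_j(v)$. Let $N_l$ be the number of consistent nodes at depth $l$. For a fixed string, a consistent node at depth $l-1$ has $m_l=B_l\rho_l^n$ consistent children on average. Our choice of parameters gives
$$m_l\le2e^{-\Gamma}\ \text{ if }n\ge(l+1)\Delta,\qquad m_l\ge e^{\Gamma}\ \text{ if }n\le(l-1)\Delta.\tag{12}$$

**Step 2: the masking oracle.** Fix $i$ and a partial string on $[d]\setminus\{i\}$ with $n$ labels, and put $k=\lfloor n/\Delta\rfloor$. Unused tokens are treated as masks.

For a node $v$, let $\nu_v$ put mass $1/2$ on $\mathsf 1$, mass $(1-\delta)/2$ on $\mathsf 0$, and mass $\delta/2$ uniformly on $\Sigma_i(v)\times[Z/L]$. Let $\nu^{(l)}$ be the average of $\nu_v$ over the consistent nodes at depth $l$. The *default answer* $\nu^{(0)}$ does not depend on the tree. The oracle applies the first rule that fits:

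1. If $N_l\ne1$ for some $l\le\min(k-1,L)$, return the default.
2. If $k>L$, return the exact conditional law of $X^i$.
3. Otherwise, return $\nu^{(\min(k+1,L))}$.

An undefined answer is replaced by the default.

**Step 3: accuracy.** Let the input be a sample of the target in which each coordinate other than $i$ is revealed with probability $\alpha$. Let $U$ be the revealed set. We first bound the error on average over the tree.

Consider the event that $k\le L$ and $|U\cap[w]|>w/4-1$. If $\alpha\le1/5$, Hoeffding's inequality bounds the probability of the second condition. If $\alpha>1/5$, then $n$ is binomial with mean at least $w/20$, and Chernoff's inequality bounds the probability of the first. In both cases the event has probability at most $2e^{-w/200}\le2e^{-\Gamma}$.

If $|U\cap[w]|\le w/4-1$, then $h(a)$ is uniform and independent of the bits in $U\cup\{i\}$. All consistent leaves have the same likelihood, so the exact answer is $\nu^{(L)}$.

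Now condition on $a$, on the sets along the path to $h(a)$, and on the input. The deletions off this path keep their original law. Rule 1 applies only if some node on the path has a consistent child off the path, at depth at most $k-1$. By (12), this has probability at most $2Le^{-\Gamma}$.

It remains to compare $\nu^{(l+1)}$ with $\nu^{(l)}$ for $k+1\le l<L$. Condition also on the tree to depth $l$, and temporarily replace the child on the path by an independent child. Let $N'$ be the resulting number of consistent nodes at depth $l+1$, and let $\Xi$ be the sum of $\nu_v-\nu^{(l)}$ over them.

The count $N'$ is binomial with mean $m=N_lm_{l+1}\ge e^\Gamma$. The deletion at position $i$ is independent of consistency, and a child's $\nu_v$ has mean equal to its parent's. Hence $\mathbb E\,\Xi=0$. The summands are independent and have norm at most one, so $\mathbb E\|\Xi\|_2^2\le m$.

Restoring the true child changes $\Xi$ by norm at most two, and does not decrease the count. Chebyshev's inequality gives $\mathbb P(N'<m/2)\le4/m$. Therefore
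$$\mathbb E\|\nu^{(l+1)}-\nu^{(l)}\|_2^2\le\frac4m+\frac4{m^2}\,\mathbb E(\|\Xi\|_2+2)^2\lesssim e^{-\Gamma}.$$

Let $\mathrm{err}_i(\alpha)$ be the mean squared Euclidean error of the oracle for a fixed tree. The bounds above show that $\mathbb E\,\mathrm{err}_i(\alpha)\lesssim L^2e^{-\Gamma}$ for each $\alpha$. The error is a binomial mixture over the value of $|U|$, and a $\mathrm{Bin}(d-1,j/(d-1))$ variable equals $j$ with probability at least $1/d$. Thus
$$\sup_\alpha\mathrm{err}_i(\alpha)\le d\sum_{j=0}^{d-1}\mathrm{err}_i\big(j/(d-1)\big).$$
Put $\eta=d^{-b-29}$. For $C_b$ large, Markov's inequality shows that with probability at least $1/2$ the tree satisfies $\mathrm{err}_i(\alpha)\le\eta^2$ for all $i$ and $\alpha$. These trees define the family of targets.

**Step 4: the uniform oracle and KL accuracy.** In part (a), add unused tokens until $S\ge dS_0/\eta^2$. The uniform oracle replaces unused tokens by masks and calls the masking oracle.

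Let $V$ be the masked string with the same reset positions as $Y_s$. The replacement recovers $V$ except with probability at most $dS_0/S\le\eta^2$. The exact uniform denoiser is the conditional expectation, given $Y_s^{-i}$, of the exact masking denoiser at $V^{-i}$. By Jensen's inequality, the uniform oracle has mean squared error at most $3\eta^2$.

In both parts, replace each answer $\widehat\xi$ by $\widetilde\xi=(1-\eta)\widehat\xi+\eta\mathsf u$, where $\mathsf u$ is uniform on the $S_0$ tokens in use. Then
$$\mathsf{KL}(\xi\|\widetilde\xi)\le\chi^2(\xi\|\widetilde\xi)\le\frac{2S_0}{\eta}\big(\|\xi-\widehat\xi\|_2^2+\eta^2\big).$$
The accuracy is therefore at most $8dS_0\eta\le d^{-b}$. Each query to these oracles can be simulated by one query to the oracle of Step 2, so it suffices to prove the lower bound for that oracle.

**Step 5: two levels per round.** Fix the randomness of the algorithm, and let $\mathcal F_l$ denote the tree to depth $l$. For $2\le l\le L$, let $O_l$ answer as the oracle does when $k\le l-1$, and return the default otherwise. Then $O_l$ is determined by $\mathcal F_l$.

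Consider an input determined by $\mathcal F_{l-2}$. The oracle and $O_l$ can disagree on it only if $k\ge l$ and $N_{l-2}=N_{l-1}=1$. Given $\mathcal F_{l-2}$, this has probability at most $m_{l-1}\le2e^{-\Gamma}$, by (12).

Let the algorithm use $R\le L/2-1$ rounds, and simulate it with $O_{2t}$ in round $t$. By induction, its queries in round $t$ are determined by $\mathcal F_{2t-2}$, and its output by $\mathcal F_{2R}$. Each query consists of $d$ inputs. Hence the real and simulated runs agree except with probability at most $2d^{b+1}e^{-\Gamma}$.

Let $G$ be the set of complete strings that have at least $(L+1)\Delta$ labels and satisfy $N_l=1$ for all $l\le L$. Applying (12) at depth $2R+1$, the simulated output lies in $G$ with probability at most $2e^{-\Gamma}$. The bounds of Step 3 on the label count and on children off the path give $\mathbb E\,q(G^c)\le2(L+1)e^{-\Gamma}$. Consequently,
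$$\mathbb E\big[1-\mathsf{TV}(q,p_{\rm output})\big]\le\mathbb E\big[q(G^c)+p_{\rm output}(G)\big]\le2(d^{b+1}+L+2)e^{-\Gamma}\le\frac1{200}$$
for $C_b$ large.

The family has probability at least $1/2$, so one of its members has total variation error at least $0.99$. Since $L\asymp\sqrt{w/\Gamma}$, the two choices of $w$ prove parts (a) and (b). ∎
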